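# The power of discarding in online learning with kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest budget algorithms for online learning with kernels fix the coefficient of a support vector when they store it. Afterwards they can only discard it, or rescale the whole predictor. We ask what such write-once algorithms can achieve, and find that the answer turns on discarding. An algorithm that only appends and shrinks has regret $\Omega(T/\sqrt B)$ with budget $B$, for every continuous, normalized, nonconstant kernel on a connected domain. Random updating is therefore optimal in this class. With discarding, a polylogarithmic budget gives regret $\tilde O(\sqrt T)$ for the Gaussian kernel in fixed dimension. This holds even if all coefficients are drawn at random before any data are seen.

*Keywords:* Online learning; Kernel methods; Budget; Support vector removal; Lower bounds

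## 1. Introduction

An online learner commits to a predictor $f_t$ before seeing the $t$th example, and then pays a loss $\ell_t(f_t)$. After $T$ rounds it is judged by its regret $R_T=\sum_{t=1}^T(\ell_t(f_t)-\ell_t(f))$ against a fixed competitor $f$. Gradient descent achieves $R_T=O(\sqrt T)$ (Zinkevich, 2003). With a kernel, however, $f_t$ is an expansion over stored examples, called support vectors (SVs), and their number must be held within a budget $B$.

Budget algorithms differ in how they treat a stored coefficient. The Projectron (Orabona, Keshet, & Caputo, 2009) and its descendants keep revising the coefficients individually. This lets them exploit a smooth kernel: when the Gram eigenvalues decay exponentially, $O(\log T)$ SVs suffice for $O(\sqrt T)$ regret (Li & Liao, 2023). Other algorithms, such as the randomized budget perceptron (Cesa-Bianchi & Gentile, 2006) and the Forgetron (Dekel, Shalev-Shwartz, & Singer, 2008), never change the ratio of two stored coefficients. We call these *write-once*. The best regret bound we know for them is $O(T/\sqrt B)$, even for the Gaussian kernel on an interval (see Section 2).

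He and Kwok (2014) isolated the two ways in which a write-once learner can save space. Their random updating algorithm (OLRU) appends only some of the examples. Their random discarding algorithm (OLRD) appends freely and removes SVs later. They expected discarding to win over long horizons, and suggested that better sampling probabilities might improve both algorithms. This raises a question about the two operations themselves. What is the best that appending can do, and how much does discarding add?

We show that the two are far apart.

- Appending cannot exploit smoothness. However the SVs and their coefficients are chosen, a learner that only appends and shrinks has regret $\Omega(T/\sqrt B)$. Two nearby inputs suffice to force this, and OLRU is within a factor 41 of optimal (Theorem 1). With arbitrary rescaling the regret is still $\Omega(T/B)$ (Theorem 2).
- Discarding can replace the revision of coefficients. If the features lie within $T^{-1/2}$ of a $k$-dimensional subspace, a write-once learner has regret $\tilde O(k\sqrt T)$ with budget $\tilde O(k^6)$ (Theorem 3). Its coefficients are independent of the data, so it learns only by choosing what to discard.

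Here $\tilde O$ and $\tilde\Omega$ hide logarithmic factors. For the Gaussian kernel, the budget needed for regret $\tilde O(\sqrt T)$ thus falls from nearly $T$ to a power of $\log T$.

Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 constructs the discarding algorithm. Earlier work is compared in Section 5, and Section 6 concludes.

## 2. Write-once algorithms for online learning with kernels

Let $\kappa$ be a kernel on $\mathcal X$, with Hilbert space $\mathcal H$ and feature map $\phi$ satisfying $\|\phi(\mathbf x)\|\le1$. Write $\phi_t=\phi(\mathbf x_t)$. The losses are $\ell_t(f)=\lambda_t(f(\mathbf x_t))$, where $\lambda_t:\mathbb R\to\mathbb R$ is convex and $G$-Lipschitz. The sequence $\{(\mathbf x_t,\lambda_t)\}$ is arbitrary but fixed in advance. Competitors lie in $\mathcal F=\{f\in\mathcal H:\|f\|\le U\}$.

A *write-once* learner starts from $f_1=0$. After seeing $(\mathbf x_t,\lambda_t)$ it forms

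$$f_{t+1}=\sigma_t\,(f_t-\text{the terms it discards})+\alpha_t\phi_t. \tag{1}$$

It *appends* in round $t$ if $\alpha_t\ne0$. The support set $S_t$ consists of the rounds whose terms have been appended and not discarded before round $t$. The learner is *append-only* if it never discards and always takes $\sigma_t\in[0,1]$. This range of $\sigma_t$ covers weight decay and projection onto $\mathcal F$.

Only the form (1) is restricted. The learner may randomize and keep side information, and $f_t$ need not lie in $\mathcal F$.

OLRU is append-only. With probability $p$ it takes a projected gradient step magnified by $1/p$, and otherwise it does nothing. For $p=B/T$ and stepsize $\eta$, Theorem 2(i) of He and Kwok (2014) bounds its expected regret by $U^2/(2\eta)+\eta G^2T^2/(2B)$. With the best $\eta$,

$$\mathbf E|S_{T+1}|\le B,\qquad \mathbf E[R_T]\le UGT/\sqrt B. \tag{2}$$

Their Theorem 3 states that OLRD has regret $O(\sqrt T)$ with $B=O(\sqrt T)$ for every kernel. No algorithm can achieve this. Draw the inputs uniformly from $2B$ points with orthonormal features, and let $\lambda_t(v)=G|v-U/\sqrt{2B}|$. Some $f\in\mathcal F$ has zero loss. A predictor with $B$ SVs outputs $0$ with probability at least $1/2$, so its expected regret is at least $UGT/\sqrt{8B}$. The gap in their argument is that the coefficient shrinkage used in place of projection can move the iterate away from the competitor. Any improvement on (2) must therefore use some property of the kernel.

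## 3. Online learning without discarding

### 3.1. Append-only learners

We use two nearly parallel features, and a target that lies along their difference. An append-only learner can move quickly in that direction only by mispredicting the current input just before the input changes. If the changes come at random times, it has to mispredict for long periods.

Let $1\le B\le T/8$, and rescale so that $U=G=1$. Put

$$s=\frac1{8\sqrt B},\qquad c=\sqrt{1-s^2},\qquad \beta=\frac{4B}T\le\frac12 .$$

Suppose two inputs $\mathbf x^{+1},\mathbf x^{-1}$ have unit features with inner product $1-2s^2$. Then there are orthonormal $u,w\in\mathcal H$ such that

$$\phi(\mathbf x^z)=cu+zsw,\qquad z=\pm1 .$$

Let $z_1$ be a uniform sign. Independently in each round, let $z_{t+1}=-z_t$ with probability $\beta$, and $z_{t+1}=z_t$ otherwise. Present $\mathbf x_t=\mathbf x^{z_t}$ with $\lambda_t(v)=|v-z_ts|$.

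The competitor $w$ has zero loss. The expected regret is thus $\mathcal L=\sum_t\mathbf E[\ell_t(f_t)]$, which we may assume finite. Let $p_t$ be the probability of appending in round $t$, and suppose $\sum_tp_t\le B$.

*The learner makes little progress.* The unit vector $n_z=cw-zsu$ is orthogonal to $\phi(\mathbf x^z)$, and

$$n_{-z}=(c^2-s^2)\,n_z+2zsc\,\phi(\mathbf x^z).$$

Let $Y_t=\langle f_t,n_{z_t}\rangle$ and $\Delta_t=|f_{t+1}(\mathbf x_t)-z_ts|$. By (1), $\langle f_{t+1},n_{z_t}\rangle=\sigma_tY_t$. Hence

$$|Y_{t+1}|\le|Y_t|+2s(s+\Delta_t)\,\mathbf 1\{z_{t+1}\ne z_t\}.$$

The event $z_{t+1}\ne z_t$ is independent of $\Delta_t$. When it does not occur, the next loss equals $\Delta_t$. So $\sum_{t<T}\mathbf E[\Delta_t]\le2\mathcal L$. Since $Y_1=0$ and $\beta Ts^2=1/16$, every $t\le T$ satisfies

$$\mathbf E|Y_t|\le2s\beta\,(Ts+2\mathcal L)=\frac18+\frac{\mathcal L}{4sT}. \tag{3}$$

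*The learner often has the wrong sign.* Set $\xi_1=1$. If round $t$ appends, let $\xi_{t+1}$ be the sign of $\langle f_{t+1},u\rangle$, taking the sign of $0$ to be $1$. Otherwise let $\xi_{t+1}=\xi_t$. Then $\xi_t\langle f_t,u\rangle\ge0$ always.

The probabilities $m_t=\Pr(\xi_t\ne z_t)$ satisfy $m_1=1/2$ and

$$m_{t+1}=\beta+(1-2\beta)\Pr(\xi_{t+1}\ne z_t)\ge\beta+(1-2\beta)m_t-p_t.$$

Thus $\frac12-m_{t+1}\le(1-2\beta)(\frac12-m_t)+p_t$. Unrolling this recursion and summing gives

$$\sum_{t=1}^Tm_t\ge\frac T2-\frac B{2\beta}=\frac{3T}8. \tag{4}$$

*A wrong sign is costly.* If $\xi_t\ne z_t$, then $z_t\langle f_t,u\rangle\le0$. It follows that $z_tf_t(\mathbf x_t)\le s\langle f_t,w\rangle$ and $Y_t\ge c\langle f_t,w\rangle$. The loss is then at least $s(1-|Y_t|/c)$. Consequently, in every round,

$$\ell_t(f_t)\ge s\left(\mathbf 1\{\xi_t\ne z_t\}-|Y_t|/c\right).$$

Taking expectations and using (3) and (4),

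$$\mathcal L\left(1+\frac1{4c}\right)\ge sT\left(\frac38-\frac1{8c}\right).$$

As $c\ge\sqrt{63/64}$, this gives $\mathcal L\ge0.198\,sT\ge T/(41\sqrt B)$. Some realization of $\{z_t\}$ does at least as badly as the average, which proves the following.

**Theorem 1.** *Let $1\le B\le T/8$. Suppose that two inputs have unit features with inner product $1-1/(32B)$. Consider any append-only learner with $\mathbf E|S_{T+1}|\le B$ on every sequence. There is a sequence of absolute losses on these two inputs, on which some $f\in\mathcal F$ has zero loss, such that*

$$\mathbf E[R_T]\ge\frac{UGT}{41\sqrt B}.$$

Suppose $\kappa$ is continuous and nonconstant, $\kappa(\mathbf x,\mathbf x)=1$, and $\mathcal X$ is connected. By the intermediate value theorem, the two inputs exist for all $B$ above a constant depending on $\kappa$. By (2), OLRU is then minimax optimal among append-only learners, up to the factor 41. The bound holds even if the learner is told the target.

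Exact repetition of inputs is not essential. If $f_t\in\mathcal F$ throughout, then $|\alpha_t|\le2U$. Perturbing the features by at most $\zeta$, with the coefficients unchanged, then alters each loss by $O(UGT\zeta)$. For such learners the bound therefore persists, up to an arbitrarily small error, on distinct inputs.

### 3.2. Arbitrary rescaling

The proof above uses $\sigma_t\le1$. We now let $\sigma_t$ be any real number, and show that a polynomial budget is still needed. The only fact used is that $f_t$ stays on one line between two appends.

Take inputs $\mathbf x,\mathbf x'$ with unit features and $|\kappa(\mathbf x,\mathbf x')|<1$, and put

$$a=U\sqrt{(1-|\kappa(\mathbf x,\mathbf x')|)/2}.$$

For either sign $r^*$, the minimum-norm function with $f(\mathbf x')=a$ and $f(\mathbf x)=ar^*$ lies in $\mathcal F$.

Let $B$ be a positive integer with $N=32B^2\le T$. Form $N$ intervals of $n=\lfloor T/N\rfloor$ rounds, and give any remaining rounds zero loss. Assign an independent uniform sign to each interval, and let $y_t$ be the sign in force in round $t$. In each round a fair coin selects one of two examples:

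- the input $\mathbf x'$, with loss $G|f(\mathbf x')-a|$;
- the input $\mathbf x$, with loss $\frac G2|f(\mathbf x)-ay_t|$.

Let $g$ be the predictor just after the latest append, or $0$ if there has been none. Then $f_t$ is a multiple of $g$. If $g(\mathbf x')\ne0$, let $\varrho=g(\mathbf x)/g(\mathbf x')$, and let $r_t$ be $\varrho$ clipped to $[-1,1]$. Otherwise let $r_t=0$. With $v=f_t(\mathbf x')$, we claim

$$|v-a|+\tfrac12|f_t(\mathbf x)-ay_t|\ge\tfrac a2(1-r_ty_t). \tag{5}$$

If $v\le0$, the first term is at least $a$. If $v>0$ and $\varrho y_t\ge1$, the right side is zero. In the remaining case $\varrho y_t\le r_ty_t$, so

$$|f_t(\mathbf x)-ay_t|\ge a-r_ty_tv\ge a(1-r_ty_t)-|v-a|.$$

This proves (5). The competitor with $r^*=\operatorname{sign}(\sum_ty_t)$ attains equality in (5), with $r^*$ in place of $r_t$. Hence the expected regret is at least

$$\frac{Ga}4\Big(\mathbf E\Big|\sum_ty_t\Big|-\mathbf E\sum_tr_ty_t\Big).$$

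By Khintchine's inequality, the first expectation is at least $n\sqrt{N/2}=4nB$. The value of $r_t$ at the start of an interval is independent of that interval's sign, and $r_t$ changes only after an append. So the second expectation is at most $2nB$ when $\mathbf E|S_{T+1}|\le B$. Since $n\ge T/(2N)$, we arrive at the next bound.

**Theorem 2.** *Let $B$ be a positive integer with $32B^2\le T$. Every write-once learner that never discards, and has $\mathbf E|S_{T+1}|\le B$ on every sequence, suffers $\mathbf E[R_T]\ge GaT/(128B)$ on some sequence.*

## 4. Online Learning with Selective Discarding (OLSD)

Assume that a subspace $V\subseteq\mathcal H$ of dimension $k\ge1$ is given, with

$$\operatorname{dist}(\phi(\mathbf x),V)\le T^{-1/2}\quad\text{for all }\mathbf x\in\mathcal X. \tag{6}$$

Identify $V$ with $\mathbb R^k$, and let $\psi_t$ be the orthogonal projection of $\phi_t$ onto $V$. Unprojected gradient descent in $V$ has the iterates $\eta G\theta_{t-1}$, where

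$$\theta_t=\sum_{i\le t}a_i\psi_i,\qquad a_t\in-\tfrac1G\,\partial\lambda_t\big(\eta G\langle\theta_{t-1},\psi_t\rangle\big)\subseteq[-1,1]. \tag{7}$$

We shall track $\theta_t$ by a short sum $\sum_{i\in S_{t+1}}c_i\psi_i$, with the numbers $c_i$ drawn in advance.

If a few terms are to stand for many rounds, some coefficients must be large. These must be written when their examples arrive, and they spoil the predictions until they are cancelled. We therefore make large coefficients rare, and gather the rounds into small groups whose terms can be made to cancel by discarding. Further discards will then set the sum of a group to a desired value. This allows one group to take over from several others.

Let $L$ be the least integer with $L\ge2\log_2(kT)$ and $L\ge L_0$, where $L_0$ is a sufficiently large absolute constant. Put $\varepsilon=2^{-2L}$ and $W=[-\varepsilon,\varepsilon]^k$.

### 4.1. Spread sets

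For $A\subseteq[T]=\{1,\dots,T\}$, define

$$Z(A)=\Big\{\sum_{t\in A}z_t\psi_t:\ |z_t|\le1\Big\}.$$

Sums of sets are Minkowski sums. Call $A$ *$\tau$-spread* if $\psi_t\in\tau(Z(A)+W)$ for every $t\in A$.

Given disjoint groups of rounds, *peeling* at level $\tau$ is the following procedure. While the union of the remaining groups is not $\tau$-spread, set aside the group containing the first violating round.

**Proposition 1.** *For $0<\tau\le1$, peeling sets aside at most $3kL/\tau$ groups.*

**Proof.** Let $K$ and $K'$ be the bodies $Z(A)+W$ before and after one step, and let $\psi$ be the violating vector. Then $K\supseteq K'+[-\psi,\psi]$ and $\psi\notin\tau K'$.

Since $K'$ is convex and symmetric, each of its chords parallel to $\psi$ has length less than $2\|\psi\|/\tau$. Adding the segment lengthens each such chord by $2\|\psi\|$. By Fubini's theorem, $\operatorname{vol}K\ge(1+\tau)\operatorname{vol}K'$.

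All the bodies lie between $W$ and $[-2^L,2^L]^k$, whose volume ratio is $2^{3kL}$. The claim follows from $\log_2(1+\tau)\ge\tau$. □

The next fact says that a random part of a spread set still reaches in every direction.

**Proposition 2.** *Let $N_0$ be a norm and $N_1,\dots,N_n$ seminorms on $\mathbb R^k$. Put $N=\sum_{i\ge0}N_i$, and suppose $N_i\le\tau N$ for $i\ge1$. Let $X_1,\dots,X_n$ be independent random sublinear functions with $0\le X_i\le N_i$ and $\mathbf E[X_i]=qN_i$. For $0<\rho\le1/2$, the inequality*

$$qN_0+\sum_{i\ge1}X_i\ \ge\ (1-\rho)\,qN$$

*holds on all of $\mathbb R^k$, except with probability at most $2(9/\rho)^k\exp(-q\rho^2/(12\tau))$.*

**Proof.** Let $X$ denote the left side. Take a $(\rho/4)$-net, in the norm $N$, of the sphere $\{N=1\}$, with at most $(9/\rho)^k$ points.

At a net point $y'$, the mean of $X(y')$ is $q$. Its random summands lie in $[0,\tau]$ and have total variance at most $\tau q$. Bernstein's inequality and a union bound give $|X(y')-q|\le\rho q/2$ at all net points, except with the stated probability.

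On this event, the maximum $M$ of $X$ on the sphere satisfies $M\le(1+\rho/2)q+\rho M/4$, so $M\le2q$. For $y$ on the sphere and its nearest net point $y'$,

$$X(y)\ge X(y')-X(y'-y)\ge(1-\rho/2)q-\rho q/2 .$$

Homogeneity completes the proof. □

We apply Proposition 2 to support functions, with $N_0$ the support function of $W$. Its conclusion is then an inclusion of convex sets.

### 4.2. Groups and coefficients

Set

$$\tau_1=\frac1{kL^5},\quad n_1=3k^2L^6,\quad \tau_2=\frac1{k^3L^{10}},\quad n_2=3k^4L^{11},\quad q=\frac1{12L^3},\quad D=\frac6q .$$

By Proposition 1, peeling at level $\tau_i$ sets aside at most $n_i$ groups.

A *block* of height $h\in\{0,\dots,L-1\}$ is a set of rounds $\{j2^h+1,\dots,(j+1)2^h\}$. When a block $I$ ends, we peel its *candidates*, as singleton groups, at level $\tau_1$. A block of height $0$ has its own round as its only candidate. For a higher block, the candidates are the rounds set aside by its two halves.

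The candidates that are not set aside form the *core* of $I$. A core is $\tau_1$-spread and has at most $2n_1$ elements, and different cores are disjoint. We ignore empty cores, so there are at most $T$ of them.

A round that has not yet entered a core is *pending*. After any round there is at most one maximal completed block of each height, so at most $Ln_1$ rounds are pending. **The cores and the pending sets depend only on the inputs.**

The coefficients are defined from the following independent random choices.

- Each block $I$ has a *rank* $J_I\in\{0,\dots,L-1\}$, with $\Pr(J_I\ge j)=2^{-j}$. A core inherits the rank of its block.
- Each round has a uniformly random *tag* $(h,r,b,l,\omega)$. Here $h,r\in\{0,\dots,L-1\}$, $b\in\{1,2\}$, $l\in\{0,\dots,3L-1\}$ and $\omega=\pm1$. Each tag has probability $q$.

If round $t$ has tag $(h,r,b,l,\omega_t)$, and $I$ is the block of height $h$ containing $t$, put

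$$c_t=\omega_t\,2^{-l}D^b\,2^{J_I}. \tag{8}$$

Since $\mathbf E[2^{J_I}]\le L$,

$$\mathbf E|c_t|\le D^2L=O(L^7). \tag{9}$$

### 4.3. Setting a sum by discarding

Fix a core $C$, whose block has height $h$ and rank $J$, and let $K=Z(C)+W$. Let $C(r,b,l)$ consist of the members of $C$ whose tags begin with $(h,r,b,l)$, and let $C(r,b)=\bigcup_lC(r,b,l)$.

Apply Proposition 2 with $\rho=1/2$, $\tau=\tau_1$, and

$$N_t(y)=|\langle y,\psi_t\rangle|,\qquad X_t(y)=\mathbf 1\{t\in C(r,b,l)\}\max\{0,\omega_t\langle y,\psi_t\rangle\}\qquad(t\in C).$$

This is legitimate because $C$ does not depend on the tags. For each $(r,b,l)$ we obtain

$$\frac q2K\ \subseteq\ qW+\Big\{\sum_{t\in C(r,b,l)}z_t\omega_t\psi_t:\ 0\le z_t\le1\Big\}, \tag{10}$$

except with probability at most $2\cdot18^ke^{-kL^2/576}$.

**Proposition 3.** *Fix $r$ and $b$, suppose that (10) holds for all $l$, and let $M=D^b2^J$. For every $v\in(3M/D)Z(C)$ there is a subset $A\subseteq C(r,b)$ with*

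$$\Big\|\sum_{t\in A}c_t\psi_t-v\Big\|_\infty\le M\varepsilon.$$

**Proof.** Let $M_l=2^{-l}M$. We construct residuals $v_l\in(qM_l/2)K$. The first is $v_0=v$, which qualifies because $3/D=q/2$.

Given $v_l$, use (10) to write

$$v_l=e_l+\sum_{t\in C(r,b,l)}z_tc_t\psi_t,\qquad e_l\in qM_lW,\quad 0\le z_t\le1 .$$

With $e_l$ fixed, these are $k$ linear equations in $z$. A vertex of the feasible polytope therefore has at most $k$ fractional coordinates. Take such a vertex, put the rounds with $z_t=1$ into $A$, and let $v_{l+1}$ be the sum of the fractional terms. Since $C$ is $\tau_1$-spread and $k\tau_1\le q/4$,

$$v_{l+1}\in k\tau_1M_lK\subseteq(qM_{l+1}/2)K.$$

The final error is $\sum_le_l+v_{3L}$. As $K\subseteq[-2^L,2^L]^k$, its sup-norm is at most $2qM\varepsilon+qM\varepsilon/2\le M\varepsilon$. □

This lets us use $C$ as a memory cell that can be overwritten $L$ times. Both of the following operations only discard.

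*Opening $C$.* Discard the members whose tags have height different from $h$. For each $r$, keep all of $C(r,1)$. Its sum $\sum_{t\in C(r,1)}c_t\psi_t$ lies in $D2^JZ(C)$. Using Proposition 3 with $b=2$, keep only a subset of $C(r,2)$ that cancels this sum.

*Write number $r$, with value $v\in3\cdot2^JZ(C)$.* Discard what remains of $C(r,2)$ and, if $r>0$, of $C(r-1,1)$. Using Proposition 3 with $b=1$, keep only a subset of $C(r,1)$ whose sum approximates $v$.

Writes are made in the order $r=0,1,\dots$, and the latest value is the *content* of $C$. Each earlier index $r$ now contributes nothing. The current index contributes approximately the content, and each later index contributes approximately zero. Therefore

$$\Big\|\sum_{t\in C\text{ kept}}c_t\psi_t-\text{content of }C\Big\|_\infty\le LD^22^L\varepsilon=LD^22^{-L}. \tag{11}$$

### 4.4. Merging cores

The surviving cores are held in queues $Q_0,\dots,Q_{L-1}$. A core $C$ in $Q_r$ will have rank at least $r$ and content in $\mu_rZ(C)$, where

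$$\mu_r=\Big(\frac2{1-1/L}\Big)^r\le3\cdot2^r .$$

A new core is opened, receives $\sum_{t\in C}a_t\psi_t$ as write number $0$, and joins $Q_0$.

At the end of each round, for $r=0,\dots,L-2$ in turn, peel the cores in $Q_r$ at level $\tau_2$. Those set aside, at most $n_2$ of them, stay in $Q_r$. The others form a *batch*. Its members of rank greater than $r$ are *promoted* to $Q_{r+1}$, and the rest are discarded entirely.

The batches formed from $Q_r$ are determined by the inputs and the values $\min\{J_I,r\}$. Conditionally on these, the members of a batch are promoted independently with probability $1/2$. The union $A$ of a batch is $\tau_2$-spread, so each member satisfies

$$Z(C)\subseteq2n_1\tau_2\,(Z(A)+W)=\frac6{kL^4}\,(Z(A)+W).$$

Apply Proposition 2 to the support functions of the sets $Z(C)$, with sampling probability $1/2$ and $\rho=1/L$. After scaling by $\mu_{r+1}$ it yields

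$$\mu_r\sum_{C\text{ in the batch}}Z(C)\ \subseteq\ \mu_{r+1}\Big(\tfrac12W+\sum_{C\text{ promoted}}Z(C)\Big), \tag{12}$$

except with probability at most $2(9L)^ke^{-kL^2/144}$.

By (12), we can choose a value in $\mu_{r+1}Z(C)$ for each promoted core so that these values add up to the total content of the batch. The error is at most $\mu_{r+1}\varepsilon/2\le2^{-L}$ in sup-norm. Each promoted core receives its value as write number $r+1$. This is admissible because its rank is at least $r+1$.

The full procedure is Algorithm 1. Testing spreadness, and finding the representations in (10) and (12), are linear programs.

---

**Algorithm 1** Online learning with selective discarding (OLSD).

**Input:** subspace $V$, horizon $T$, stepsize $\eta$. **Initialize:** $S_1=\emptyset$, empty queues.

For $t=1,\dots,T$:

1. Predict with $f_t=\eta G\sum_{i\in S_t}c_i\phi_i$. Receive $\lambda_t$ and compute $a_t$ from (7).
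2. Append round $t$, with $c_t$ given by (8).
3. For each block ending at $t$, in order of height, compute its core. If the core is nonempty, open it, make write number $0$, and put it in $Q_0$.
4. For $r=0,\dots,L-2$, form the batch of $Q_r$. Move its content to the promoted cores and discard the others.
5. Let $S_{t+1}$ consist of the pending rounds and the kept members of the queued cores.

If a required representation does not exist, or a core has rank $L-1$, then *halt*: discard everything and predict $0$ from then on.

---

### 4.5. Budget and regret

At most $Ln_1$ rounds are pending and at most $Ln_2$ cores are queued. So on every run,

$$|S_t|\le Ln_1+Ln_2\cdot2n_1\le21k^6L^{18}. \tag{13}$$

There are at most $6L^2T$ inclusions of the form (10) and at most $LT$ of the form (12). Since $T^2\le2^L$ and $L\ge L_0$, all of them hold except with probability at most $1/T$. Some core has rank $L-1$ with probability at most $T2^{1-L}\le2/T$. Thus OLSD halts with probability at most $3/T$.

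Consider the tracking error

$$\mathcal E_t=\Big\|\sum_{i\in S_{t+1}}c_i\psi_i-\theta_t\Big\| .$$

After halting, $\mathcal E_t\le T$. Before halting, $\theta_t$ equals the sum of $a_i\psi_i$ over pending rounds plus the contents of the queued cores, up to the errors of at most $LT$ batches. These errors, together with those in (11), have total Euclidean norm at most

$$\sqrt k\,LT(D^2+1)2^{-L}\le L(D^2+1)2^{-L/2}\le1 .$$

A pending round $i$ contributes at most $|c_i|+1$ to $\mathcal E_t$. The pending set is not random, so (9) gives

$$\mathbf E[\mathcal E_t]\le Ln_1(D^2L+1)+4=O(k^2L^{14}). \tag{14}$$

It remains to pass from tracking to regret. By (6), $|\langle\phi_i,\phi_t\rangle-\langle\psi_i,\psi_t\rangle|\le1/T$. Hence

$$\big|f_t(\mathbf x_t)-\eta G\langle\theta_{t-1},\psi_t\rangle\big|\le\eta G\Big(\mathcal E_{t-1}+\frac1T\sum_{i=1}^T|c_i|\Big).$$

By (9) and (14), the right side has expectation $O(\eta Gk^2L^{14})$.

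The iterates in (7) have regret at most $U^2/(2\eta)+\eta G^2T/2$ against the projection of $f$ onto $V$ (Zinkevich, 2003). By (6), replacing $f$ with this projection changes each prediction by at most $U/\sqrt T$. Since the losses are $G$-Lipschitz,

$$\mathbf E[R_T]\le\frac{U^2}{2\eta}+O(\eta G^2Tk^2L^{14})+UG\sqrt T .$$

Balancing the first two terms, and recalling (13), gives our upper bound.

**Theorem 3.** *Assume (6), and let $\eta=U/(GkL^7\sqrt T)$, where $L=O(\log(2kT))$ is as above. OLSD is a write-once learner with $\sigma_t=1$, whose coefficients are independent of the data. For every sequence and every $f\in\mathcal F$,*

$$\max_t|S_t|\le21k^6L^{18}\qquad\text{and}\qquad\mathbf E[R_T]=O\big(UGkL^7\sqrt T\big).$$

*The number and size of the linear programs solved in each round are polynomial in $k$ and $L$.*

### 4.6. Discussion

Let $\kappa(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|^2/2}$ on $[0,1]^d$, with $d$ fixed. Truncating the Taylor series of $e^{\langle\mathbf x,\mathbf x'\rangle}$ at degree $n$ gives a subspace of dimension $\binom{n+d}d$. Every feature is within squared distance $\sum_{j>n}d^j/j!$ of it. So (6) holds with $k=O(\log^dT)$, and the three theorems give the following comparison.

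| Operations allowed | Budget for regret $\tilde O(\sqrt T)$ |
|---|---|
| Append and shrink | $\tilde\Omega(T)$ is necessary |
| Append and rescale arbitrarily | $\tilde\Omega(\sqrt T)$ is necessary |
| Append with preassigned coefficients, and discard | $(\log T)^{O(d)}$ is sufficient |

For the Matérn kernel of smoothness $\nu$ on $[0,1]^d$, (6) holds with $k=O(T^{d/(2\nu)})$ (Janz, Akhavan, & Tsybakov, 2026, Propositions 4–6). OLSD then has regret $\tilde O(T^{1/2+d/(2\nu)})$ with budget $\tilde O(T^{3d/\nu})$. By Theorem 1, an append-only learner needs budget $\tilde\Omega(T^{1-d/\nu})$ for the same regret. The gap is polynomial once $\nu>4d$.

Theorem 3 shows what discarding can achieve in principle. We have not optimized its exponents, and do not propose OLSD for practical use. Its analysis needs the inputs to be independent of the learner's coins, and its predictors may leave $\mathcal F$. Theorems 1 and 2 grant the learner the same freedoms. They use absolute losses, and leave open what happens for smooth losses.

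## 5. Related work

Wang, Crammer, and Vucetic (2012) compare removal, projection and merging as ways of keeping a budget. The polylogarithmic budgets known to us all revise stored coefficients, as in Li and Liao (2023). Their budget is much smaller than (13). For the removal-based BOGD algorithm of Zhao, Wang, Wu, Jin, and Hoi (2012), they record the regret $O(\sqrt T+T/\sqrt B)$, which is the order of (2). Theorem 3 reduces the budget of write-once learning with the Gaussian kernel from nearly linear to polylogarithmic. Streaming coresets (Karnin & Liberty, 2019) and kernel thinning (Dwivedi & Mackey, 2021) also discard selectively. However, they increase the weights of each block's survivors, which (1) does not allow.

The lower bounds of Dekel et al. (2008) and Cesa-Bianchi, Mansour, and Shamir (2015) use many orthogonal features, as does the example in Section 2. Such arguments do not apply to the Gaussian kernel on a fixed interval. Theorem 1 obtains the rate $T/\sqrt B$ from two inputs. Its geometry is that of slowly converging alternating projections, which also underlies the forgetting bounds of Evron, Moroshko, Ward, Srebro, and Soudry (2022). Here the learner may choose arbitrary step lengths, and the random switching times prevent it from gaining by this. In particular, loss-dependent sampling in the style of Zhang, Yi, Jin, Lin, and He (2013) cannot improve the worst-case order of OLRU for Lipschitz losses.

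Theorem 2 reduces the problem to learning with few switches, for which the rate $T/B$ is known (Altschuler & Talwar, 2018; Sherman & Koren, 2021). Only the reduction (5) is specific to our model.

The construction in Section 4 borrows several ideas. Proposition 1 adapts the volume argument for outlier removal of Dunagan and Vempala (2004). Proposition 2 is the empirical method for approximating zonotopes (Bourgain, Lindenstrauss, & Milman, 1989). The blocks and queues follow the merge-and-reduce pattern of Bentley and Saxe (1980). Proposition 3 is a multiscale, vector version of random subset-sum approximation (Lueker, 1998).

The idea that pruning random weights can imitate training comes from work on the lottery ticket hypothesis (Malach, Yehudai, Shalev-Shwartz, & Shamir, 2020). Pensia, Rajput, Nagle, Vishwakarma, and Papailiopoulos (2020) connected it to subset sums. There, pruning happens once, with many random weights available for each target weight. In our setting each feature may appear only once, every discard is final, and the predictor must be short and accurate throughout the stream.

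## 6. Conclusion

We compared the two operations that a write-once kernel learner can use to keep a budget. If it only appends and shrinks, the uniform coin flips of OLRU already achieve the optimal order of regret, however smooth the kernel is. If it may also discard, it can follow gradient descent for the Gaussian kernel with polylogarithmically many SVs, without choosing any coefficient from the data.

Three questions remain. We do not know the exact rate under arbitrary rescaling, which lies between $T/B$ and $T/\sqrt B$. We also do not know whether the budget in Theorem 3 can be made nearly linear in $k$, or whether the theorem extends to inputs chosen adaptively.
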